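# A SHORT CONVERGENCE PROOF FOR YANG'S TRUST REGION METHOD FOR NONSMOOTH EQUATIONS

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the convergence theorems for Yang's smoothing trust region method for a locally Lipschitz system $F(x)=0$. The proof rests on one invariant: the current iterate always fails the test that lowers the smoothing parameter. The assumptions are Yang's, namely a Jacobian consistent smoothing whose Jacobians are nonsingular on a bounded level set. Under them the residuals tend to zero. If, moreover, $F$ is semismooth and its componentwise generalised Jacobians are nonsingular at the accumulation points, the iterates converge superlinearly, and quadratically when $F$ is strongly semismooth at the limit.

## 1. Introduction

Let $F:\mathbb R^n\to\mathbb R^n$ be locally Lipschitz continuous. Our subject is the numerical solution of

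$$F(x)=0. \tag{1.1}$$

Generalised Newton methods for (1.1) converge fast near a regular solution at which $F$ is semismooth [7, 10]. To reach such a solution from a remote starting point, Qi and Chen [9] combined smooth approximations of $F$ with a line search. Chen, Qi and Sun [1] showed that this approach also gives superlinear convergence when the approximations are Jacobian consistent; see also [5].

Trust regions offer another globalisation. Qi [8] obtained globally convergent trust region methods for (1.1). Yang [12] joined the smoothing scheme of [1] to a rule, used for example in [3, 4], that makes the radius at least $\Delta_{\min}$ after each successful step. The main results of [12], Theorems 4.1 and 4.2, give global convergence under Assumption A below, and a superlinear or quadratic rate under additional regularity and semismoothness. Related algorithms for complementarity problems appear in [11, 13].

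The only proof of these results known to us is the one in [12]. It confines the iterates by an induction over level sets, and then invokes the convergence theorem of [8], which has to be adapted to the new radius rule. A separate argument extracts infinitely many parameter updates that follow successful steps. The rate is then derived with two results from [7], on isolated solutions and on the decrease of residuals.

We prove the same theorems, for the same algorithm, without these ingredients. The starting point is that *the current iterate always fails the update test formed with the current parameters*. This has two immediate consequences.

- The smoothed residual stays away from zero while the parameters are fixed. An elementary descent argument therefore forces another update.
- A rejected step never triggers an update. The radius is therefore at least $\Delta_{\min}$ at every update, and near a regular solution one Newton estimate carries each update to the next.

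The invariant sharpens two observations in [12], namely inequality (3.12) and the first step in the proof of Proposition 4.2 there. The descent argument is of the classical trust region type [6], and the Newton estimate follows [1, 10]. What we add is the invariant and the shorter route it allows. The only results quoted without proof are three basic facts about Clarke's generalised derivatives.

We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm. Section 2 collects the nonsmooth analysis. Section 3 states the algorithm and proves the invariant, Section 4 contains the convergence theorems, and Section 5 concludes.

## 2. Preliminaries

Let $\partial F(x)$ be Clarke's generalised Jacobian, and let $\partial F_i(x)$ be the generalised gradient of the $i$th component, regarded as a set of row vectors. Let $\partial_C F(x)$ be the set of matrices whose $i$th row lies in $\partial F_i(x)$ for every $i$. We need the following facts from [2].

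- **(C1)** The set $\partial_C F(x)$ is nonempty and compact, and $\partial_C F$ is upper semicontinuous (Propositions 2.1.2 and 2.1.5, applied to each component).
- **(C2)** The set $\partial F_i(x)$ consists of the $i$th rows of the matrices in $\partial F(x)$ (Theorem 2.6.6, applied to a coordinate function).
- **(C3)** For any $x$ and $h$, there are $\lambda\in(0,1)$ and $w\in\partial F_i(x+\lambda h)$ with $F_i(x+h)-F_i(x)=wh$ (Lebourg's mean value theorem, Theorem 2.3.7).

**DEFINITION 2.1** ([1]). A *smoothing approximation* of $F$ is a map $f:\mathbb R^n\times(0,\infty)\to\mathbb R^n$, continuously differentiable in its first argument, such that for some $\mu>0$ and all $x,\varepsilon$,

$$\|f(x,\varepsilon)-F(x)\|\le\mu\varepsilon. \tag{2.1}$$

It is *Jacobian consistent* if its Jacobian $f_x$ satisfies, for every $x$,

$$\lim_{\varepsilon\downarrow0}\operatorname{dist}\big(f_x(x,\varepsilon),\partial_C F(x)\big)=0. \tag{2.2}$$

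**DEFINITION 2.2** ([10]). The map $F$ is *semismooth* at $x$ if, for every $u\in\mathbb R^n$, the limit

$$\lim_{\substack{V\in\partial F(x+tu')\\ u'\to u,\ t\downarrow0}}Vu' \tag{2.3}$$

exists. It is *strongly semismooth* at $x$ if it is directionally differentiable at $x$ and $Vh-F'(x;h)=O(\|h\|^2)$ for $V\in\partial F(x+h)$ as $h\to0$.

The next estimate is well known (see [1, 10]). We prove it to keep the paper self-contained.

**LEMMA 2.1.** *If $F$ is semismooth at $x$, then, uniformly in $V\in\partial_C F(x+h)$,*

$$F(x+h)-F(x)-Vh=o(\|h\|)\quad\text{as }h\to0.$$

*If $F$ is strongly semismooth at $x$, the same holds with $O(\|h\|^2)$.*

**PROOF.** By (C2) and (C3), each component of the left side is a component of a vector $(W-U)h$ with $U\in\partial F(x+h)$, $W\in\partial F(x+\lambda h)$ and $0<\lambda<1$. It suffices to bound these vectors uniformly.

If they were not $o(\|h\|)$, there would be $h_j\to0$ and corresponding $U_j,W_j$ such that $u_j:=h_j/\|h_j\|$ converges to some $u$ while $(W_j-U_j)u_j$ stays away from zero. But semismoothness makes both $U_ju_j$ and $W_ju_j$ tend to the limit (2.3).

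In the strongly semismooth case,

$$Uh=F'(x;h)+O(\|h\|^2),\qquad \lambda Wh=\lambda F'(x;h)+O(\lambda^2\|h\|^2).$$

Divide the second relation by $\lambda$ and subtract the first. ∎

## 3. Algorithm

Fix a Jacobian consistent smoothing approximation $f$, a number $\alpha\in(0,1)$ and a point $x^0$ with $F(x^0)\ne0$. Put

$$\Phi(x,\varepsilon):=\tfrac12\|f(x,\varepsilon)\|^2,\qquad M_0:=(1+\alpha)\|F(x^0)\|,\qquad L_0:=\{x\mid\|F(x)\|\le M_0\}.$$

The assumption and the algorithm are those of [12].

**ASSUMPTION A.**

(i) $L_0$ is bounded.

(ii) $f_x(x,\varepsilon)$ is nonsingular whenever $x\in L_0$ and $\varepsilon>0$.

**ALGORITHM 3.1.**

*Step 0.* Take $0<c_2<c_1<1$, $0<c_3<1<c_4$, $0<\eta<1$ and $\gamma,\Delta_{\min},\Delta_0>0$. Start with $k:=0$, $\beta_0:=\|F(x^0)\|$ and $\varepsilon_0:=\alpha\beta_0^2/(2M_0\mu)$.

*Step 1.* With $f_k:=f(x^k,\varepsilon_k)$ and $A_k:=f_x(x^k,\varepsilon_k)$, find a minimiser $d_k$ of

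$$Q_k(d):=\tfrac12\|f_k+A_kd\|^2\quad\text{subject to}\quad\|d\|\le\Delta_k.$$

*Step 2.* With $\Phi_k:=\Phi(x^k,\varepsilon_k)$ and $P_k:=\Phi_k-Q_k(d_k)$, compute

$$r_k:=\frac{\Phi_k-\Phi(x^k+d_k,\varepsilon_k)}{P_k}.$$

If $r_k>c_2$, call iteration $k$ *successful* and put $x^{k+1}:=x^k+d_k$. Otherwise put $x^{k+1}:=x^k$. The new radius is

$$\Delta_{k+1}:=\begin{cases}c_3\Delta_k,& r_k\le c_2,\\ \max\{\Delta_{\min},\Delta_k\},& c_2<r_k\le c_1,\\ \max\{\Delta_{\min},c_4\Delta_k\},& r_k>c_1.\end{cases}$$

*Step 3.* Terminate if $F(x^{k+1})=0$.

*Step 4.* Apply the *update test*

$$\|F(x^{k+1})\|\le\max\big\{\eta\beta_k,\ \alpha^{-1}\|F(x^{k+1})-f(x^{k+1},\varepsilon_k)\|\big\}. \tag{3.1}$$

If it fails, keep $\beta_{k+1}:=\beta_k$ and $\varepsilon_{k+1}:=\varepsilon_k$. If it holds, put $\beta_{k+1}:=\|F(x^{k+1})\|$ and pick $\varepsilon_{k+1}>0$ with

$$\varepsilon_{k+1}\le\min\Big\{\frac{\alpha\beta_{k+1}^2}{2M_0\mu},\frac{\varepsilon_k}{2}\Big\},\qquad \operatorname{dist}\big(f_x(x^{k+1},\varepsilon_{k+1}),\partial_C F(x^{k+1})\big)\le\gamma\beta_{k+1}. \tag{3.2}$$

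*Step 5.* Increase $k$ by one and return to Step 1.

By (2.2), the choice in (3.2) is always possible. Termination yields a solution, so, as in [12], we consider only runs in which $F(x^k)\neq0$ for all $k$.

Let $K$ consist of $0$ and all indices $k+1$ for which (3.1) holds. Then

$$\beta_k=\|F(x^k)\|>0\quad\text{and}\quad\mu\varepsilon_k\le\frac{\alpha\beta_k^2}{2M_0}\qquad\text{for }k\in K. \tag{3.3}$$

Put $\theta:=\max\{\eta,1/2\}<1$, and let $s_k:=-A_k^{-1}f_k$ denote the Newton step. The invariant announced in the introduction is (3.5) below.

**PROPOSITION 3.1.** *Under Assumption A (ii), Algorithm 3.1 is well defined, its iterates lie in $L_0$, and for every $k$,*

$$\beta_k\le\beta_0,\qquad\mu\varepsilon_k\le\alpha\beta_k/2,\qquad\|f_k\|\le\beta_k+\mu\varepsilon_k, \tag{3.4}$$

$$\|F(x^k)\|>\max\big\{\eta\beta_k,\ \alpha^{-1}\|F(x^k)-f_k\|\big\}. \tag{3.5}$$

*Moreover, $k+1\in K$ implies $\beta_{k+1}\le\theta\beta_k$ and $\Delta_{k+1}\ge\Delta_{\min}$.*

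**PROOF.** First let $k\in K$ and $\beta_k\le\beta_0$. Since $\beta_0\le M_0$, (3.4) follows from (3.3) and (2.1). The right side of (3.5) is then at most $\theta\beta_k<\|F(x^k)\|$, so (3.5) holds too. This covers $k=0$.

Now suppose that (3.4) and (3.5) hold at some $k$. Together with (2.1), they give

$$\|F(x^k)\|\le(1+\alpha)\beta_k\le M_0,\qquad\|f_k\|>(1-\alpha)\|F(x^k)\|>(1-\alpha)\eta\beta_k. \tag{3.6}$$

Thus $x^k\in L_0$, and $s_k$ exists and is nonzero. For $\tau:=\min\{1,\Delta_k/\|s_k\|\}$, the step $\tau s_k$ is feasible and $Q_k(\tau s_k)=(1-\tau)^2\Phi_k\le(1-\tau)\Phi_k$. Hence

$$P_k\ge\Phi_k\min\{1,\Delta_k/\|s_k\|\}>0. \tag{3.7}$$

So $r_k$ is defined, and Step 2 ensures $\|f(x^{k+1},\varepsilon_k)\|\le\|f_k\|$.

If $k+1\notin K$, the parameters do not change. Then (3.4) persists, and (3.5) at $k+1$ is the negation of (3.1). If $k+1\in K$, then (3.1), (2.1) and (3.4) give

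$$\beta_{k+1}\le\max\{\eta\beta_k,\mu\varepsilon_k/\alpha\}\le\theta\beta_k,$$

and the first paragraph applies at $k+1$. This completes the induction.

Finally, if $x^{k+1}=x^k$, then (3.5) at $k$ is the negation of (3.1). So $k+1\in K$ forces iteration $k$ to be successful, and therefore $\Delta_{k+1}\ge\Delta_{\min}$. ∎

## 4. Global and superlinear convergence

We first show that updates never cease, which gives global convergence. We then show that, near a regular solution, each update is followed at once by another.

**PROPOSITION 4.1.** *If Assumption A (ii) holds and $\{x^k\}$ has an accumulation point, then $K$ is infinite.*

**PROOF.** Suppose that $K$ has a largest element $m$. For $k\ge m$ the parameters $\varepsilon_k=\varepsilon$ and $\beta_k$ are constant. Hence $\Phi_k$ is nonincreasing for $k\ge m$ and, by (3.6), is bounded below by some $\varphi>0$.

Since $L_0$ is closed, there is a compact set $C\subseteq L_0$ for which $I:=\{k\ge m\mid x^k\in C\}$ is infinite. The continuous function $\|f_x(x,\varepsilon)^{-1}f(x,\varepsilon)\|$ has an upper bound $S>0$ on $C$, so (3.7) gives

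$$P_k\ge\varphi\min\{1,\Delta_k/S\}\qquad\text{for }k\in I. \tag{4.1}$$

The fixed function $f(\cdot,\varepsilon)$ is continuously differentiable. Thus $f(x+d,\varepsilon)=f(x,\varepsilon)+f_x(x,\varepsilon)d+o(\|d\|)$ uniformly for $x\in C$. Taking squared norms, we obtain, uniformly for $k\in I$,

$$(1-r_k)P_k=\Phi(x^k+d_k,\varepsilon)-Q_k(d_k)=o(\Delta_k)\quad\text{as }\Delta_k\to0.$$

By (4.1), there is therefore $\bar\Delta>0$ such that every iteration $k\in I$ with $\Delta_k\le\bar\Delta$ is successful.

An unsuccessful iteration keeps the point and multiplies the radius by $c_3$. Hence every run of unsuccessful iterations in $I$ ends with a successful iteration in $I$, and $I$ contains infinitely many successful iterations.

For $k\in I$ with $k>m$, either iteration $k-1$ was successful and $\Delta_k\ge\Delta_{\min}$, or it was unsuccessful, $k-1\in I$ and $\Delta_k>c_3\bar\Delta$. So by (4.1), infinitely many iterations lower $\Phi_k$ by at least the constant

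$$c_2\varphi\min\{1,\ \Delta_{\min}/S,\ c_3\bar\Delta/S\}>0.$$

This is impossible, because $\Phi_k\ge0$. ∎

The following result contains Theorem 4.1 and Corollary 4.1 of [12].

**THEOREM 4.1.** *Under Assumption A (ii), every accumulation point of $\{x^k\}$ solves (1.1). If such a point exists, as it does when Assumption A (i) also holds, then $F(x^k)\to0$.*

**PROOF.** If there is an accumulation point, then $K$ is infinite. Each update reduces $\beta_k$ to at most $\theta$ times its value, and other iterations leave it unchanged. Hence $\beta_k\to0$, and (3.6) gives $F(x^k)\to0$. Both assertions follow, since $F$ is continuous and the iterates lie in $L_0$. ∎

**PROPOSITION 4.2.** *Let Assumption A (ii) hold. Let $x^*$ be a solution of (1.1) at which $F$ is semismooth and every matrix in $\partial_C F(x^*)$ is nonsingular, and put $e_k:=\|x^k-x^*\|$. There is $\rho>0$ such that every $k\in K\setminus\{0\}$ with $e_k\le\rho$ satisfies*

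$$x^{k+1}=x^k+s_k,\qquad k+1\in K,\qquad e_{k+1}\le e_k/2.$$

*For these indices, $e_{k+1}=o(e_k)$ as $e_k\to0$. If $F$ is strongly semismooth at $x^*$, then $e_{k+1}=O(e_k^2)$.*

**PROOF.** All order symbols refer to $e_k\to0$ and are uniform over $k\in K\setminus\{0\}$.

By (3.3) and the Lipschitz continuity of $F$, we have $\beta_k=O(e_k)$ and $\varepsilon_k=O(e_k^2)$. By (3.2), some $V_k\in\partial_C F(x^k)$ satisfies $\|A_k-V_k\|=O(e_k)$. By (C1), the distance from $A_k$ to $\partial_C F(x^*)$ is then $o(1)$. This is a compact set of nonsingular matrices, so $\|A_k^{-1}\|=O(1)$.

The Newton point $y^k:=x^k+s_k$ satisfies

$$A_k(y^k-x^*)=(A_k-V_k)(x^k-x^*)+\big[F(x^k)-f_k\big]+\big[V_k(x^k-x^*)-F(x^k)\big].$$

The first two terms on the right are $O(e_k^2)$, and Lemma 2.1 bounds the third. Thus

$$\|y^k-x^*\|=o(e_k), \tag{4.2}$$

with $O(e_k^2)$ in the strongly semismooth case.

By (4.2), $\|s_k\|=(1+o(1))e_k$. Also $\|s_k\|=O(\|f_k\|)$, and $\|f_k\|\le2\beta_k$ by (3.4). Hence $e_k=O(\|f_k\|)$ and $e_k=O(\beta_k)$. Using (4.2), Lipschitz continuity and (2.1), we get

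$$\|F(y^k)\|=o(e_k)=o(\beta_k),\qquad\|f(y^k,\varepsilon_k)\|\le\|F(y^k)\|+\mu\varepsilon_k=o(e_k)=o(\|f_k\|). \tag{4.3}$$

For all sufficiently small $e_k$, the algorithm therefore behaves as follows.

1. By Proposition 3.1, $\|s_k\|\le\Delta_{\min}\le\Delta_k$. Since $s_k$ is the only zero of $Q_k$, we have $d_k=s_k$.
2. By (4.3), $r_k=1-\|f(y^k,\varepsilon_k)\|^2/\|f_k\|^2>c_2$. Hence $x^{k+1}=y^k$.
3. By (4.3), $\|F(x^{k+1})\|\le\eta\beta_k$. Hence $k+1\in K$.

The bounds on $e_{k+1}$ now follow from (4.2). ∎

We come to the main theorem. Under hypothesis (a), it is Theorem 4.2 of [12]. Hypothesis (b) is what the proof uses.

**THEOREM 4.2.** *Suppose that one of the following holds.*

(a) *Assumption A holds, and at every accumulation point $\bar x$ of $\{x^k\}$, the map $F$ is semismooth and all matrices in $\partial_C F(\bar x)$ are nonsingular.*

(b) *Assumption A (ii) holds, and some infinite subsequence of $\{x^k\}_{k\in K}$ converges to a point $x^*$ at which $F$ is semismooth and all matrices in $\partial_C F(x^*)$ are nonsingular.*

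*Then the entire sequence $\{x^k\}$ converges Q-superlinearly to a solution $x^*$ of (1.1). If $F$ is strongly semismooth at $x^*$, the convergence is Q-quadratic.*

**PROOF.** Under (a), the iterates are bounded and $K$ is infinite by Proposition 4.1, so (b) holds.

Under (b), Theorem 4.1 gives $F(x^*)=0$. Take $\rho$ from Proposition 4.2, and choose one index $m\in K\setminus\{0\}$ with $e_m\le\rho$. By that proposition and induction, every $k\ge m$ belongs to $K$ and satisfies $e_k\le2^{m-k}\rho$. Hence $x^k\to x^*$, and the rates are those of Proposition 4.2. ∎

**REMARK 1.** The acceptance of the Newton step is proved in (4.3) by comparison with $F$. In [12, Proposition 4.3] it is deduced from a first order expansion of $f(\cdot,\varepsilon_k)$, whose remainder would have to be controlled uniformly as $\varepsilon_k\to0$. We expand $f$ only in Proposition 4.1, where $\varepsilon$ is fixed.

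## 5. Conclusion

Inequality (3.5) drives both halves of the analysis of Algorithm 3.1. It keeps the smoothed residual away from zero between updates, and it ties every update to a successful step. The convergence theorems of [12] then follow from one descent argument and one Newton estimate.

The proof also shows that, for the rate, boundedness of $L_0$ can be dropped and regularity is needed at only one point, provided that this point is a subsequential limit of the iterates indexed by $K$. Assumption A (ii) is retained throughout, and we do not address the question, raised in [12], of removing it.
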